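# Mechanism Design for Procuring Gaussian Estimates from Multiple Suppliers: The Asymptotically Sharp Trade-off Between Efficiency and Payment Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how efficiently a centre can buy a Gaussian estimate of a required precision $\theta_0$ from risk neutral suppliers whose costs, maximum precisions and effort are private. We work in the diffuse prior model of Papakonstantinou, Rogers, Gerding and Jennings. We give a two-stage mechanism that is dominant strategy incentive compatible and interim individually rational without their assumptions that costs are convex and do not cross. If marginal costs lie below a known bound $\lambda$, it reaches the required precision whenever this is feasible, at a cost arbitrarily close to the minimum. No incentive compatible mechanism with this guarantee always attains the minimum. For convex costs and payments bounded in absolute value by $L$, the least possible worst-case excess cost is $(1+o(1))\lambda\theta_0/(e\ln L)$ as $L\to\infty$, and our mechanism attains it. We also find the leading constant when only a moment of the payments, of order greater than one, is bounded.

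## 1 INTRODUCTION

A buyer of forecasts often needs more precision than any one provider can offer, and must combine the work of several. It does not know what precision costs each provider, nor how much each can supply, and it cannot see the effort behind a forecast. The buyer therefore has to discover a cheap division of the work, induce every provider to carry out its share, and obtain honest reports. Moreover, it has to do so with payments and fines that the parties can afford.

Scoring rules are the usual tool for such problems. Miller et al. scale a rule so that an agent with known costs exerts a chosen effort [1]. The closest work to ours is that of Papakonstantinou, Rogers, Gerding and Jennings, who allow both costs and maximum precisions to be private [2]. They prove that their two-stage mechanism is incentive compatible and interim individually rational, provided that costs are convex and that neither the costs nor their derivatives cross. Their journal article also treats unobserved outcomes [3]. However, the mechanism of [2] discards at least one agent and buys the full capacity of others in random order. It can thus miss an attainable precision, or buy from expensive agents while cheap ones stand idle. Its authors attribute the inefficiency to a general result on interdependent valuations [4], and optimise within one family of pre-selection rules.

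Stronger guarantees are known in neighbouring models. Cai et al. obtain optimal effort when the agents' effort functions are known [5]. Cummings et al. elicit private costs under a variance constraint, but without hidden effort [6]. Braverman and Oshri efficiently hire a single expert for a buyer with a smooth value for information [7]. Luo et al. trade prediction error against payments when each agent has one private cost parameter [8]. Hu et al. select a single provider of fixed but unknown quality, with approximate truthfulness [9]. None of these results determines how much inefficiency is unavoidable in the setting of [2].

We answer this question. Call a mechanism *reliable* if it obtains precision $\theta_0$, or all the available precision if that is less, whenever marginal costs are below a known bound $\lambda$. Our contributions are as follows.

- We present a mechanism that is dominant strategy incentive compatible in costs, maximum precisions, effort and estimates, and is interim individually rational. This holds for all nondecreasing, lower semicontinuous costs. The mechanism is reliable, and for marginal costs below $\lambda$ its cost is within $\lambda\theta_0/k$ of the minimum, where the centre chooses $k$.
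- We prove that no reliable, incentive compatible mechanism is exactly efficient on all linear costs with slopes in $(0,\lambda)$.
- Our main result (theorem 5) identifies the best possible guarantee. Suppose that each payment must have $r$-norm at most $L$, where $1<r\le\infty$. Then the least worst-case excess cost, over convex costs with marginal costs below $\lambda$, is
$$(1+o(1))\Big(1-\frac1r\Big)\frac{\lambda\theta_0}{e\ln L}\qquad(L\to\infty).$$
The lower bound covers randomised mechanisms with any number of rounds and arbitrary payment rules.
- For linear costs drawn independently from a regular distribution, as in the experiments of [2], our expected payment approaches the least possible among all reliable, incentive compatible and individually rational mechanisms.
- For finite $r$ and maximum precisions bounded away from zero, the optimal rate $1/\ln L$ is attainable in equilibrium even if the outcome is never observed.

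The construction combines the payments of Vickrey, Clarke and Groves [10] with the scaling of [1] and with Mirrlees' idea of large, rare fines [11]. As in [7], each contract is tangent to the centre's value for information. The new ingredients are a value function matched to the scoring rule, and the lower bound.

Section 2 sets out the model and section 3 the scoring rules. Section 4 describes the mechanism, and section 5 proves its properties. Section 6 contains the lower bounds, section 7 treats total payments and unobserved outcomes, and section 8 concludes.

## 2 PROCURING PRECISION FROM MULTIPLE SOURCES

A centre requires an estimate of $x_0$ with precision $\theta_0>0$, and there are $N\ge2$ risk neutral agents. The private *type* of agent $i$ consists of a maximum precision $\theta_i^c\in[0,\infty)$ and a nondecreasing, lower semicontinuous cost function $c_i:[0,\theta_i^c]\to[0,\infty)$ with $c_i(0)=0$.

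Each agent privately chooses one precision $\theta_i\le\theta_i^c$ and incurs the cost $c_i(\theta_i)$. If $\theta_i>0$, it observes $x_i=x_0+Z_i/\sqrt{\theta_i}$. Throughout, $Z$, $Z'$ and the $Z_i$ are independent standard normal variables. As in [2], the prior is diffuse, so the agent then believes that $x_0\sim\mathcal N(x_i,1/\theta_i)$. Fusing the estimates gives precision $\sum_i\theta_i$. Except in theorem 7, the centre observes $x_0$ before making its payments $P_i$, which may be negative.

A general mechanism may randomise and use any number of rounds. It prescribes for each type a *truthful strategy*, covering both messages and precision. So that expectations make sense under the diffuse prior, we require that shifting $x_0$ and all the estimates by a constant leaves truthful precisions and payments unchanged. We also assume that expected payments exist, and are finite under truthful play.

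The mechanism is *incentive compatible* if truthful play is a best response to truthful play by the others, whatever their types. It is *interim individually rational* if truthful play gives nonnegative expected utility.

A profile of types is *$\lambda$-bounded* if
$$c_i(\theta')-c_i(\theta)<\lambda(\theta'-\theta)\qquad\text{for all }i\text{ and all }0\le\theta<\theta'\le\theta_i^c.\tag{1}$$
Let $\theta^*=\min\{\theta_0,\sum_i\theta_i^c\}$. A mechanism is *reliable* if, on every $\lambda$-bounded profile, truthful play gives $\sum_i\theta_i\ge\theta^*$ almost surely. Some bound like (1) is necessary for this guarantee. A sole capable supplier with cost $c\theta$ must be paid at least $c\theta_0$, and cheaper types could claim that payment however large $c$ is.

Let OPT be the least total cost of feasible precisions summing to $\theta^*$. We assess a mechanism by two quantities, both evaluated under truthful play.

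- Its *excess cost* on a profile is $\mathbb E\sum_i c_i(\theta_i)-\mathrm{OPT}$.
- Its *$r$-stake* is the supremum, over agents and profiles, of $\|P_i\|_r=(\mathbb E|P_i|^r)^{1/r}$. Thus $r=\infty$ measures the largest payment or fine, and $r=2$ the root mean square payment.

## 3 SCORING RULES AND THE VALUE OF PRECISION

Our centre assigns the precisions itself, so it need only score the error $z$ of a reported estimate. Write $\overline S(\theta)=\mathbb E\,S(Z/\sqrt\theta)$ for the expected score of an honest estimate, and $\Phi$ for the standard normal distribution function. Fix an integer $k\ge3$. We use two rules.

1. **Interval:** $S(z)=-\mathbf 1\{|z|>t\}$, where $t=\sqrt{2(k+1)/\theta_0}$. Here
$$\overline S(\theta)=-2\Phi(-t\sqrt\theta),\qquad \overline S'(\theta)=\frac{t}{\sqrt{2\pi\theta}}\,e^{-(k+1)\theta/\theta_0}.$$
2. **Power:** $S(z)=-z^{2k}/(2k-1)!!$. Here $\overline S(\theta)=-\theta^{-k}$ and $\overline S'(\theta)=k\theta^{-k-1}$.

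An agent with no estimate receives the limiting expected score as $\theta\to0$, which is $-1$ or $-\infty$ respectively. Interval rules are the cutoff transfers that Wu studies for one agent with a known cost [12]. We need the power rule only in theorem 7.

For both rules, $\overline S'$ is positive, decreasing and log-convex. We use it to define a marginal price $p$ and a value $G$ for the total precision $\Theta$:
$$p(\Theta)=\lambda\min\Big\{1,\frac{\overline S'(\Theta)}{\overline S'(\theta_0)}\Big\},\qquad G(\Theta)=\int_0^\Theta p(y)\,dy.\tag{2}$$
The price equals $\lambda$ up to $\theta_0$ and then falls quickly. Indeed,
$$p(y\theta_0)\le\lambda y^{-k-1}\ \ (y\ge1),\qquad 0\le G(\Theta)-\lambda\min\{\Theta,\theta_0\}\le\frac{\lambda\theta_0}{k}.\tag{3}$$
The first inequality uses $y-1\ge\ln y$ for the interval rule, and the second follows by integration.

The following lemma shows that a deviation never raises a suitably scaled score by more than it raises $G$.

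**Lemma 1.** *For either rule, and all $q>0$, $s\ge0$, $\theta\ge0$ and $b\in\mathbb R$,*
$$\frac{p(q+s)}{\overline S'(q)}\Big(\mathbb E\,S(b+Z/\sqrt\theta)-\overline S(q)\Big)\le G(\theta+s)-G(q+s).\tag{4}$$

*Proof.* Let $\theta>0$. For each $y>0$, the probability that $|b+Z/\sqrt\theta|>y$ is least at $b=0$. Since $-S$ is nondecreasing in $|z|$, we may take $b=0$. Now consider
$$\frac{p(y+s)}{\overline S'(y)}=\lambda\min\Big\{\frac1{\overline S'(y)},\ \frac{\overline S'(y+s)}{\overline S'(\theta_0)\,\overline S'(y)}\Big\}.$$
The first entry is increasing in $y$, and the second is nondecreasing by log-convexity. Hence
$$p(y+s)-\frac{p(q+s)}{\overline S'(q)}\,\overline S'(y)$$
is nonpositive for $y<q$ and nonnegative for $y>q$. Integrating from $q$ to $\theta$ gives (4). The case $\theta=0$ follows by taking limits. □

## 4 THE MECHANISM

The centre announces a rule $S$ and the corresponding value $G$. It divides the work in the first stage, and pays for it in the second.

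**First Stage**

1. Every agent reports a type $(\widehat c_i,\widehat\theta_i^c)$.
2. The centre chooses precisions $q_i\in[0,\widehat\theta_i^c]$ that maximise
$$G\Big(\sum_i q_i\Big)-\sum_i\widehat c_i(q_i),\tag{5}$$
breaking ties by a fixed rule. A maximum exists by compactness and semicontinuity. Denote its value by $W$, and let $\Theta=\sum_iq_i$.
3. For each $i$, the centre computes the maximum $W_{-i}$ of (5) subject to $q_i=0$, and sets $R_i=\widehat c_i(q_i)+W-W_{-i}$.

**Second Stage**

1. Agents with $q_i=0$ are dismissed without payment.
2. Each remaining agent is asked for an estimate of precision $q_i$, and is told the parameters
$$\alpha_i=\frac{p(\Theta)}{\overline S'(q_i)},\qquad\beta_i=R_i-\alpha_i\overline S(q_i).\tag{6}$$
3. These agents simultaneously report estimates $\widehat x_i$, which the centre fuses with weights $q_i/\Theta$. Once $x_0$ is known, it pays
$$P_i=\alpha_iS(\widehat x_i-x_0)+\beta_i.\tag{7}$$

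In [2], the scale of an agent's score is set by a competitor's marginal cost, which is why cost functions must not cross. Here it is set by the centre's own marginal price. Note also that $G$ assigns a small value to precision beyond $\theta_0$, although the centre has no use for it. Section 6 shows that some such waste is unavoidable.

## 5 PROOF OF THE ECONOMIC PROPERTIES

We establish in turn that the mechanism is:

1. incentive compatible in dominant strategies;
2. interim individually rational;
3. reliable and nearly efficient, with bounded stakes under the interval rule.

The proofs also apply when there is only one agent.

**Theorem 1.** *For every type, it is a dominant strategy to report the true cost function and maximum precision, to produce the assigned precision, and to report the resulting estimate.*

*Proof.* Fix the other agents' reports. Their second stage behaviour does not affect agent $i$'s payment, and $W_{-i}$ does not depend on $i$'s report. Let $W$ be the maximum of (5) when $i$ reports truthfully.

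Truthful play gives expected utility $W-W_{-i}\ge0$. If $q_i>0$, this holds because the expected payment is $R_i$. If $q_i=0$, both the utility and $W-W_{-i}$ are zero.

Now consider any report, leading to an allocation $q'$, followed by any precision $\theta\le\theta_i^c$. If $q_i'=0$, the utility is at most zero. Otherwise, put $s=\sum_{j\ne i}q_j'$. The quantity computed in step 3 of the first stage is
$$R_i'=G(q_i'+s)-\sum_{j\ne i}\widehat c_j(q_j')-W_{-i}.$$
Given the agent's information, any reported estimate has an error distributed as $b+Z/\sqrt\theta$ for some $b$. By lemma 1, the expected utility is therefore at most
$$G(\theta+s)-c_i(\theta)-\sum_{j\ne i}\widehat c_j(q_j')-W_{-i}.$$
The allocation $(\theta,q'_{-i})$ is feasible in (5) under the truthful report. Hence this expression is at most $W-W_{-i}$. □

**Theorem 2.** *The mechanism is interim individually rational for every type, and $0\le R_i\le2\lambda\theta_0$.*

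*Proof.* The truthful expected utility is $W-W_{-i}\ge0$, which also gives $R_i\ge0$. Next, $W_{-i}\ge G(\Theta-q_i)-\sum_{j\ne i}\widehat c_j(q_j)$. Thus $R_i\le G(\Theta)-G(\Theta-q_i)\le2\lambda\theta_0$ by (3). □

**Theorem 3.** *The mechanism is reliable. On $\lambda$-bounded profiles its excess cost is at most $\lambda\theta_0/k$, and at most $\lambda\theta_0/(ek)$ if the costs are convex. With the interval rule, its $r$-stake is at most $4\lambda\theta_0e^{(k+1)(1-1/r)}$ for $1\le r\le\infty$.*

*Proof.* If $\Theta<\theta^*$, some agent has spare capacity. A small increase in its precision raises $G$ at rate $\lambda$, and by (1) raises its cost by less. This contradicts optimality, so the mechanism is reliable.

If $\sum_i\theta_i^c\le\theta_0$, all capacity is used and the excess cost is zero. Otherwise, let $q^*$ attain OPT, and write $C=\sum_ic_i(q_i)$. Comparing $q$ with $q^*$ in (5) gives
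$$C-\mathrm{OPT}\le G(\Theta)-G(\theta_0)\le\lambda\theta_0/k.$$
For convex costs, compare $q$ instead with $(1-\delta)q+\delta q^*$, where $0<\delta<1$. This gives
$$\delta(C-\mathrm{OPT})\le G(\Theta)-G\big(\Theta-\delta(\Theta-\theta_0)\big).$$
Dividing by $\delta$, letting $\delta\to0$ and using (3), we obtain
$$C-\mathrm{OPT}\le p(\Theta)(\Theta-\theta_0)\le\lambda\theta_0\max_{y\ge1}\frac{y-1}{y^{k+1}}=\frac{\lambda\theta_0}{k}\Big(1+\frac1k\Big)^{-k-1}\le\frac{\lambda\theta_0}{ek}.$$

Finally, consider the interval rule. Since $p(\Theta)\le p(q_i)$,
$$\alpha_i\le\frac{\lambda}{\overline S'(\theta_0)}=\lambda\theta_0\sqrt{\frac{\pi}{k+1}}\,e^{k+1}\le\lambda\theta_0e^{k+1}.$$
The tail bound $\Phi(-y)\le\Phi'(y)/y$ gives $|\overline S(q_i)|\le2\overline S'(q_i)/t^2$, and so $\alpha_i|\overline S(q_i)|\le\lambda\theta_0$. Hence $|\beta_i|\le3\lambda\theta_0$ by theorem 2. The random part of (7) has $r$-norm
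$$\alpha_i^{1-1/r}\big(\alpha_i|\overline S(q_i)|\big)^{1/r}\le\lambda\theta_0e^{(k+1)(1-1/r)}.$$
Adding the two bounds completes the proof. □

## 6 EVALUATION AGAINST ALL MECHANISMS

We now show that this trade-off is asymptotically the best possible. A contract that induces an expensive agent to reach $\theta_0$ tempts a cheaper agent to go further. To limit the overshoot, the reward for additional precision must fall steeply, and we shall see that this requires very large payments.

In the proofs of this section we choose units so that $\lambda=\theta_0=1$. This changes $\ln L$ only by an additive constant. Take any incentive compatible mechanism and fix the types of agents $2,\dots,N$, who play truthfully. Give agent 1 a maximum precision $K>1$ and a cost $c\theta$, where $0<c<1$. Let $\mathbb E_c$ denote expectation under truthful play by this type.

Let $\omega$ be the agent's information when it chooses its precision, including any private randomisation, and let $q=q(\omega)$ be the prescribed precision. We consider changes of precision only on the event $A=\{q\ge1/2\}$. On this event, let $g_\omega(z)$ be the agent's expected payment if its estimate has error $z$ and it continues truthfully.

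The agent could instead draw an estimate of precision $\theta\le K$, add $b$ to it, and continue as though the result were its estimate. The mechanism does not observe this change, so the expected payment would be
$$F_\omega(\theta,b)=\mathbb E_Z\,g_\omega(b+Z/\sqrt\theta).$$

Write $U(c)$ for the truthful expected utility, and $Q(c)=\mathbb E_c\,q$. Type $c'$ can copy type $c$, so $U(c')\ge U(c)+(c-c')Q(c)$. By the standard envelope argument [13], $Q$ is nonincreasing and $U(c')-U(c)=\int_{c'}^cQ(y)\,dy$.

Type $c'\le c$ can also copy type $c$ and then switch, on $A$, to any $\theta(\omega)$ and $b(\omega)$. Incentive compatibility therefore implies
$$\mathbb E_c\Big[\mathbf 1_A\big(F_\omega(\theta,b)-F_\omega(q,0)-c'(\theta-q)\big)\Big]\le\int_{c'}^c\big(Q(y)-Q(c)\big)\,dy.\tag{8}$$

We shall always be in one of two situations: either the $r$-stake is finite for some $r>1$, or $q=1$ almost surely. On $A$, for $|b|\le n$, the density ratio of $\mathcal N(b,1/K)$ to $\mathcal N(0,1/q)$ at $z$ is at most $\sqrt{2K}e^{Kn|z|}$. When $q=1$, this ratio is also bounded in $z$. So in both situations (by Hölder's inequality in the first), $\mathbf 1_A\sup_{|b|\le n}|F_\omega(K,b)|$ is integrable and $F_\omega(K,\cdot)$ is almost surely continuous.

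Whenever $g_\omega$ is integrable against $\mathcal N(0,1/\theta)$, splitting the error into two independent parts gives
$$F_\omega(\theta,0)=\mathbb E_Z\,F_\omega\big(K,\sqrt{1/\theta-1/K}\;Z\big).\tag{9}$$
On $A$, put
$$M_\omega=\sup_bF_\omega(K,b),\qquad m=M_\omega-F_\omega(q,0),$$
and set $m=0$ off $A$. By (9), $m\ge0$.

Our two lemmas concern mechanisms that keep $q$ close to the required precision, in the sense that for some $\eta\ge0$ and $c_+<1$,
$$\mathbb E_c|q-1|\le\eta/c\qquad\text{for all }0<c\le c_+.\tag{10}$$

**Lemma 2.** *In either of the two situations above, (10) implies $\mathbb E_c\,m\le c'K+\eta+\eta\ln(c/c')$ for all $0<c'<c\le c_+$.*

*Proof.* Enumerate the rationals. In (8), take $\theta=K$, and let $b(\omega)$ maximise $F_\omega(K,b)$ among the first $n$ of them. As $n\to\infty$, continuity and monotone convergence give
$$\mathbb E_c\,m\le c'K+\int_{c'}^c\big(Q(y)-Q(c)\big)\,dy.$$
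By (10), the integrand is at most $\eta/y+\eta/c$. □

**Lemma 3.** *Fix $1<r\le\infty$, $K>1$ and $0<c_-<c_+<1$. Consider a sequence of incentive compatible mechanisms with $r$-stake at most $L\to\infty$, which satisfy (10) with $\eta\to0$. Then*
$$Q(c_-)-Q(c_+)\ge(1-o(1))\Big(1-\frac1K\Big)\Big(1-\frac1r\Big)\frac{\ln(c_+/c_-)}{\ln L}.$$

*Proof.* Let $r'=(1-1/r)^{-1}$, and assume without loss of generality that $0<\eta<1$. Fix $c\in(c_-,c_+)$, and define
$$\overline m=\mathbb E_c\,m,\qquad\kappa=\mathbb E_c\big[\mathbf 1_A\,q(1-q/K)\big].$$
Lemma 2 with $c'=\eta c$ gives $\overline m\le\eta(K+1+\ln(1/\eta))\to0$. Since $0\le q\le K$, (10) gives $\kappa\to1-1/K$. Both limits are uniform in $c$.

*Step 1: a family of deviations.* On $A$, let $v=1/q-1/K$, and for $\tau$ near zero define
$$\theta(\tau)=\Big(\frac1K+\frac v{1+\tau}\Big)^{-1}=K-\frac{K^2v}{1+\tau+Kv}.$$
This is concave in $\tau$, with $\theta(0)=q$ and $\theta'(0)=q(1-q/K)$. Hence $\mathbb E_c[\mathbf 1_A(\theta(\tau)-q)]\le\kappa\tau$ for either sign of $\tau$.

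Moreover, $\theta(\tau)$ lies between $q$ and $q(1+\tau)$. The density ratio of $\mathcal N(0,1/\theta(\tau))$ to $\mathcal N(0,1/q)$ is therefore at most $\sqrt{1+|\tau|}\,e^{|\tau|qz^2/2}$. For $|\tau|\le1/(2r')$, Hölder's inequality shows that the deviation has an integrable payment, so (9) applies.

Take $Z$ independent of $\omega$, and write $\mathbb E$ for expectation over both. Set
$$u=Z^2/2,\qquad\Lambda_\tau=\sqrt{1+\tau}\,e^{-\tau u},\qquad w=\mathbf 1_A\big(M_\omega-F_\omega(K,\sqrt v\,Z)\big)\ge0.$$
Here $\Lambda_\tau$ is the density ratio of $\mathcal N(0,1/(1+\tau))$ to $\mathcal N(0,1)$, evaluated at $Z$. By (9), $\mathbb E\,w=\overline m$, and the deviation to $\theta(\tau)$ changes the expected payment by
$$D(\tau)=\mathbb E_c\big[\mathbf 1_A(F_\omega(\theta(\tau),0)-F_\omega(q,0))\big]=\mathbb E\big[w(1-\Lambda_\tau)\big].$$
Thus (8) gives, for $c'\le c$,
$$D(\tau)-c'\kappa\tau\le\int_{c'}^c\big(Q(y)-Q(c)\big)\,dy.\tag{11}$$

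*Step 2: the curvature of $D$.* Write $w=m+Y$, where
$$Y=\mathbf 1_A\big(F_\omega(q,0)-F_\omega(K,\sqrt v\,Z)\big).$$
Both terms of $Y$ are conditional expectations of $\mathbf 1_A\,g_\omega(\sqrt v\,Z+Z'/\sqrt K)$. The argument of $g_\omega$ here has the truthful error distribution, so this variable has $r$-norm at most $L$. Jensen's inequality therefore gives $\|Y\|_r\le2L$.

The first two derivatives of $\Lambda_\tau$ are bounded near zero by a constant times $(1+u)^2e^{|\tau|u}$. Also, $m$ is integrable and independent of $Z$. Hölder's inequality thus allows us to differentiate $D$ twice under the expectation, and we find
$$D'(0)=\mathbb E\big[w(u-\tfrac12)\big],\qquad-D''(0)=\mathbb E\big[w(u^2-u-\tfrac14)\big]\le\mathbb E[wu^2].$$
Taking $c'=c$ in (11), with $\tau$ of either sign, shows that $D'(0)=c\kappa$. Hence $\mathbb E[wu]=c\kappa+\overline m/2$.

Let $a=r'(\ln L+3\ln\ln L)$. Since $w\ge0$, splitting at $u=a$ gives
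$$\mathbb E[wu^2]\le a\,\mathbb E[wu]+\mathbb E\big[(m+Y)u^2\mathbf 1\{u>a\}\big]\le B,$$
where, using $\mathbb E\,u^2=3/4$,
$$B=a\Big(c\kappa+\frac{\overline m}2\Big)+\overline m+2L\,\big\|u^2\mathbf 1\{u>a\}\big\|_{r'}.$$
The variable $u$ has density $e^{-u}/\sqrt{\pi u}$, so the last term is $O(La^2e^{-a/r'})=O(1/\ln L)$. Consequently,
$$-D''(0)\le B=(1+o(1))\,ac\kappa,$$
uniformly in $c$.

*Step 3: the slope of $Q$.* Keep the mechanism fixed, and suppose that $Q$ is differentiable at $c$. In (11), take $c'=c-\delta$ and $\tau=\delta\kappa/B$, and let $\delta\downarrow0$. By Taylor's theorem, the left side is at least $\delta^2\kappa^2/(2B)+o(\delta^2)$. The right side equals $-Q'(c)\delta^2/2+o(\delta^2)$. Hence $-Q'(c)\ge\kappa^2/B$. Along the sequence of mechanisms, this gives
$$-Q'(c)\ge(1-o(1))\frac{1-1/K}{ac},$$
uniformly over the points of differentiability in $(c_-,c_+)$.

Since $Q$ is nonincreasing, it is differentiable almost everywhere, and $Q(c_-)-Q(c_+)\ge\int_{c_-}^{c_+}(-Q'(c))\,dc$. Integrating and using $a\sim r'\ln L$ proves the lemma. □

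**Theorem 4.** *No reliable, incentive compatible mechanism has zero excess cost on all profiles of linear costs with slopes in $(0,\lambda)$, whatever its stakes.*

*Proof.* Let $K=2$ and $c\le c_+=1/3$. Give the other agents the cost $2\theta/3$ and any fixed maximum precisions. Then $\mathrm{OPT}=c$. By reliability, the realised total cost exceeds OPT by at least
$$c(q-1)+\tfrac23\max\{1-q,0\}\ge c\,|q-1|.\tag{12}$$
Zero excess cost therefore forces $q=1$ almost surely, so (10) holds with $\eta=0$. Letting $c'\to0$ in lemma 2 gives $m=0$ almost surely.

By (9), the continuous function $F_\omega(K,\cdot)$ then has a nondegenerate Gaussian average equal to its supremum. It is therefore constant, which means that
$$\int\big(g_\omega(z)-M_\omega\big)e^{-Kz^2/2}e^{Kbz}\,dz=0\qquad\text{for every }b.$$
Uniqueness of the two-sided Laplace transform gives $g_\omega=M_\omega$ almost everywhere. The agent can then halve its precision without changing its expected payment, which contradicts incentive compatibility. □

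We can now state the main result. Consider all reliable, incentive compatible and interim individually rational mechanisms with $r$-stake at most $L$. Let $\varepsilon_r(L)$ be the infimum of their worst-case excess costs over $\lambda$-bounded profiles with convex costs.

**Theorem 5.** *Fix $1<r\le\infty$.*

*(a) As $L\to\infty$,*
$$\varepsilon_r(L)=(1+o(1))\Big(1-\frac1r\Big)\frac{\lambda\theta_0}{e\ln L},$$
*and the mechanism of section 4, with the interval rule, attains this asymptotic value.*

*(b) Fix any maximum precisions for agents $2,\dots,N$, and let $\theta_1^c=2\theta_0$. For all sufficiently large $L$, every mechanism that is reliable, incentive compatible and of $r$-stake at most $L$ on the $\lambda$-bounded linear profiles with these maximum precisions has excess cost at least $(1-1/r)\lambda\theta_0/(30\ln L)$ on one of them.*

*Proof.* For the upper bound in (a), apply theorems 1–3 with
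$$k+1=\Big\lfloor\frac{\ln(L/(4\lambda\theta_0))}{1-1/r}\Big\rfloor.$$

For the lower bound, take mechanisms with worst-case excess cost $\eta\le\varepsilon_r(L)+(\ln L)^{-2}$. By the upper bound, $\eta\to0$. Give agents $2,\dots,N$ maximum precision zero, and fix $K>1$ and $c_+\in(1/e,1)$. Reliability forces $q\ge1$, so the excess cost is $c(Q(c)-1)$ and (10) holds. Lemma 3 with $c_-=1/e$ gives
$$\eta\ge\frac{Q(1/e)-1}{e}\ge\frac{Q(1/e)-Q(c_+)}{e}\ge(1-o(1))\Big(1-\frac1K\Big)\Big(1-\frac1r\Big)\frac{\ln(ec_+)}{e\ln L}.$$
Multiply by $\ln L$ and take the lower limit as $L\to\infty$. Then let $K\to\infty$ and $c_+\to1$.

For (b), use the profiles from the proof of theorem 4. Suppose that the claim fails along a sequence $L\to\infty$. By (12), condition (10) then holds with $c_+=1/3$ and $\eta=(1-1/r)/(30\ln L)$. It follows that $Q(1/6)-Q(1/3)\le9\eta$. However, lemma 3 bounds this difference below by $(1-o(1))(1-1/r)(\ln2)/(2\ln L)$. This is a contradiction, since $(\ln2)/2>9/30$. □

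The constant in (a) is obtained from profiles with a single capable supplier. Part (b) shows that the order of the loss persists however much competing capacity there is.

## 7 TOTAL PAYMENTS AND UNOBSERVED OUTCOMES

Papakonstantinou et al. find the cheapest member of their family of mechanisms when costs are linear and uniformly distributed [2]. We can compare our mechanism with every reliable one, using Myerson's virtual costs [13] (see [14] for suppliers with limited capacity). Their experimental scenario, with slopes uniform on $[1,2]$, satisfies the following assumptions with $\lambda=2$.

**Theorem 6.** *Let the costs be $c_i\theta$, with slopes drawn independently of each other and of the maximum precisions. Suppose that they have a common distribution $H$ with positive density $h$ on $[\underline c,\lambda]$, where $\underline c\ge0$, and that $\psi(c)=c+H(c)/h(c)$ is nondecreasing. Then our expected total payment exceeds that of any reliable, incentive compatible and interim individually rational mechanism by at most $(N+1)\lambda\theta_0/k$.*

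*Proof.* Let $q^*$ allocate the precision $\theta^*$ in increasing order of slope. In any competing mechanism, an agent can copy a type with the same maximum precision and a different slope. By the envelope argument and individual rationality, its utility is at least $\int_{c_i}^\lambda Q_i(y)\,dy$, where $Q_i(y)$ is its expected precision at slope $y$. Exchanging the order of integration, the expected total payment is at least
$$\mathbb E\sum_i\psi(c_i)\theta_i\ \ge\ \mathbb E\sum_i\psi(c_i)q_i^*.$$
The last inequality uses reliability and the fact that $\psi$ is nonnegative and nondecreasing.

Now define $V$ and $V_{-i}$ in the same way as $W$ and $W_{-i}$, but with $\lambda\min\{\Theta,\theta_0\}$ in place of $G(\Theta)$. The allocation $q^*$ attains $V$. As a function of $c_i$, the value $V$ is convex, has derivative $-q_i^*$ almost everywhere, and equals $V_{-i}$ at $c_i=\lambda$. Hence
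$$\mathbb E[V-V_{-i}]=\mathbb E\big[q_i^*H(c_i)/h(c_i)\big].$$
By (3), $W-W_{-i}\le V-V_{-i}+\lambda\theta_0/k$. By theorem 3, $\sum_ic_iq_i\le\sum_ic_iq_i^*+\lambda\theta_0/k$. Adding these bounds gives
$$\mathbb E\sum_iR_i\le\mathbb E\sum_i\psi(c_i)q_i^*+(N+1)\lambda\theta_0/k.\qquad\square$$

Next, suppose that $x_0$ is never observed, so that agents must be scored against one another, as in [1, 3]. We combine occasional spot checks (compare [15]) with a device from the statistics of measurement error, in which imaginary noise cancels real noise [16].

**Theorem 7.** *Fix $1<r<\infty$ and $0<\gamma\le1$, and restrict types and reports to satisfy (1) and $\theta_i^c\ge\gamma\theta_0$. For every $k\ge3$ there is a reliable, incentive compatible and interim individually rational mechanism that does not use $x_0$. Its excess cost is at most $3\lambda\theta_0/k$, and its $r$-stake is at most $(N+3)\lambda\theta_0(49r/\gamma)^k$. Hence, for fixed $N$, $r$ and $\gamma$, the optimal worst-case excess cost without the outcome is of order $\lambda\theta_0/\ln L$.*

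*Proof.* Run the first stage with the power rule. For each agent, also compute the terms $(q_i^\circ,\alpha_i^\circ,\beta_i^\circ)$ that it would receive if it were the only agent. By theorem 3, $q_i^\circ\ge\min\{\theta_0,\widehat\theta_i^c\}\ge\gamma\theta_0$.

Toss independent coins $\xi_i$, each equal to 1 with probability $\rho=1/(Nk)$. Agent $i$ receives its stand-alone terms if $\xi_i=1$, and its ordinary terms otherwise. It is told only its own terms. Let $j$ be the cyclic successor of $i$. In (7), replace the score by $\widetilde S_i=0$ if $\xi_j=0$, and otherwise by the real number
$$\widetilde S_i=\frac1\rho\,\mathbb E_{Z'}\,S\Big(\widehat x_i-\widehat x_j+\frac{\sqrt{-1}\,Z'}{\sqrt{q_j^\circ}}\Big).$$

*Incentives.* The complex variable $-Z_j+\sqrt{-1}\,Z'$ is rotationally invariant, so all its positive integer powers have mean zero. Since $S$ is a polynomial, truthful play by $j$ implies that $\widetilde S_i$ has expectation $S(\widehat x_i-x_0)$, given $i$'s information and error. Agent $i$ therefore faces a lottery, independent of its report, between two mechanisms covered by theorems 1 and 2. Truthful play is optimal and individually rational in each.

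*Reliability and cost.* If an agent on stand-alone terms supplies at least $\theta_0$, the requirement is met. Otherwise, every such agent supplies its full capacity, so the total precision is at least $\Theta\ge\theta^*$. Moreover, $c_i(q_i^\circ)\le G(q_i^\circ)\le2\lambda\theta_0$. The excess cost is therefore at most $\lambda\theta_0/k+2N\rho\lambda\theta_0=3\lambda\theta_0/k$.

*Stake.* Condition on agent $i$'s terms $(q,\alpha,\beta)$, with $q>0$, and put $\mu=\min\{q,\theta_0\}$. From (2), (6) and theorem 2,
$$\alpha\le\frac{\lambda\theta_0\mu^k}{k},\qquad|\beta|\le2\lambda\theta_0+\frac{q\,p(q)}{k}\le3\lambda\theta_0.$$
The argument of $S$ in $\widetilde S_i$ is a sum of three terms, each a standard normal variable times a coefficient of modulus at most $(\gamma\mu)^{-1/2}$. We apply Jensen's and Minkowski's inequalities, together with $\|Z\|_n\le\sqrt n$ and $(2k-1)!!\ge(k/e)^k$. This gives
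$$\|\widetilde S_i\|_r\le\frac1\rho\Big(\frac{18kr}{\gamma\mu}\Big)^k\Big(\frac ek\Big)^k\le Nk\Big(\frac{49r}{\gamma\mu}\Big)^k,$$
and the bound on the stake follows.

Choosing the largest $k$ that a stake of $L$ permits gives excess cost $O(\lambda\theta_0/\ln L)$. Theorem 5(b) supplies the matching lower bound. □

In theorem 7, truthful play is an equilibrium for every profile of types. We do not claim that it is dominant, or that it is the only equilibrium.

## 8 CONCLUSIONS

We have given a dominant strategy mechanism for buying Gaussian estimates from suppliers with private costs, private maximum precisions and hidden effort. It needs neither convexity nor any ordering of the costs. When marginal costs have a known bound, it reaches the required precision whenever possible, and its excess cost can be made as small as the centre wishes. That excess cannot be removed altogether, and for convex costs we have determined its leading term as the permitted payments grow. In particular, the payments must grow exponentially in the reciprocal of the excess cost, for our mechanism and for every other reliable, incentive compatible one.

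Several questions remain. The best leading constant is open for nonconvex costs, for settings with guaranteed competition, and for unobserved outcomes. Our lower bounds use marginal costs close to zero, so a known positive floor on costs may permit a better trade-off. Finally, as in [2], individual rationality holds only in expectation, and our fines can be large. It would be valuable to find the corresponding trade-off for risk averse suppliers.

## References

1. Miller, N., Resnick, P., Zeckhauser, R.: Eliciting informative feedback: The peer-prediction method. Management Science **51**(9) (2005) pp. 1359–1373.
2. Papakonstantinou, A., Rogers, A., Gerding, E.H., Jennings, N.R.: Mechanism design for eliciting probabilistic estimates from multiple suppliers with unknown costs and limited precision. In: Workshop on Agent-Mediated Electronic Commerce (2009).
3. Papakonstantinou, A., Rogers, A., Gerding, E.H., Jennings, N.R.: Mechanism design for the truthful elicitation of costly probabilistic estimates in distributed information systems. Artificial Intelligence **175**(2) (2011) pp. 648–672.
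4. Jehiel, P., Moldovanu, B.: Efficient design with interdependent valuations. Econometrica **69**(5) (2001) pp. 1237–1259.
5. Cai, Y., Daskalakis, C., Papadimitriou, C.H.: Optimum statistical estimation with strategic data sources. In: Conference on Learning Theory (2015). arXiv:1408.2539.
6. Cummings, R., Ligett, K., Roth, A., Wu, Z.S., Ziani, J.: Accuracy for sale: Aggregating data with a variance constraint. In: Innovations in Theoretical Computer Science (2015).
7. Braverman, M., Oshri, G.: Contracting experts with unknown cost structures. arXiv:1404.7239 (2014).
8. Luo, Y., Shah, N.B., Huang, J., Walrand, J.: Parametric prediction from parametric agents. arXiv:1602.07435 (2016).
9. Hu, Y., Wainwright, M.J., Bates, S.: Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821 (2026).
10. Groves, T.: Incentives in teams. Econometrica **41**(4) (1973) pp. 617–631.
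11. Mirrlees, J.A.: The theory of moral hazard and unobservable behaviour: Part I. Review of Economic Studies **66**(1) (1999) pp. 3–21.
12. Wu, F.: Incentivizing information acquisition. arXiv:2410.13978 (2024, revised 2026).
13. Myerson, R.B.: Optimal auction design. Mathematics of Operations Research **6**(1) (1981) pp. 58–73.
14. Iyengar, G., Kumar, A.: Optimal procurement mechanisms for divisible goods with capacitated suppliers. Review of Economic Design **12**(2) (2008) pp. 129–154.
15. Gao, X.A., Wright, J.R., Leyton-Brown, K.: Incentivizing evaluation with peer prediction and limited access to ground truth. Artificial Intelligence **275** (2019) pp. 618–638.
16. Stefanski, L.A., Cook, J.R.: Simulation-extrapolation: The measurement error jackknife. Journal of the American Statistical Association **90**(432) (1995) pp. 1247–1256.
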